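# Second-Order Stationary Points in Decentralized Stochastic Optimization with Heterogeneous Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

The nodes of a network can differ in the noise of their gradients and, separately, in the noise of their higher derivatives. We determine, up to logarithmic factors and for every profile of noise levels, how many samples are needed to find a point with gradient norm at most $\epsilon$ and Hessian eigenvalues at least $-\gamma$. The cost of the gradient condition is governed by the network average of the geometric mean of each node's gradient and Hessian noise, and our bounds on this term match up to an absolute constant. The upper bound is attained by D-MTR, a trust-region method that tracks derivatives at many length scales and uses an optimal number of communication rounds. The lower bound holds for all randomized algorithms.

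The rates improve on known ones even for a single machine. With noisy Hessians the complexity is $\tilde\Theta(\epsilon^{-3}+\gamma^{-5})$, which closes a polynomial gap left by Arjevani et al. (2020). With noisy third derivatives, or mean-squared Lipschitz sample Hessians, it is $\tilde\Theta(\epsilon^{-3}+\gamma^{-3})$, so the exponent of $\gamma$ is the same as without noise.

## 1 Introduction

In decentralized optimization, $m$ nodes train a common model by exchanging messages along the edges of a connected graph. We study the problem

$$\min_{x\in\mathbb R^d} f(x):=\frac1m\sum_{i=1}^m f_i(x),\qquad f_i(x)=\mathbb E_{\xi\sim\mathcal D_i}F_i(x;\xi),\tag{1}$$

where $f$ may be non-convex. A small gradient does not exclude a saddle point, so we seek an *$(\epsilon,\gamma)$-stationary point*:

$$\|\nabla f(x)\|\le\epsilon,\qquad \nabla^2f(x)\succeq-\gamma I.$$

Write $\operatorname{dev}(Y)^2=\mathbb E\|Y-\mathbb EY\|^2$ for a random vector, and $\operatorname{dev}(Y)^2=\sup_{\|v\|=1}\mathbb E\|(Y-\mathbb EY)v\|^2$ for a random symmetric matrix. Node $i$ has three noise levels:

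$$\begin{gathered}\operatorname{dev}(\nabla F_i(x;\xi))\le\sigma_i,\qquad \operatorname{dev}(\nabla^2F_i(x;\xi))\le\tau_i,\\ \operatorname{dev}\big(\nabla^2F_i(x;\xi)-\nabla^2F_i(x';\xi)\big)\le\nu_i\|x-x'\|.\end{gathered}\tag{2}$$

The third-order level $\nu_i$ may be infinite.

For first-order methods, Chen, Wei and Luo [7] showed that the arithmetic mean of the $\sigma_i$ governs the sample complexity. They left higher-order methods open. Here the answer was incomplete even for $m=1$. With a noisy second-order oracle, Arjevani et al. [3] proved an upper bound $\tilde O(\epsilon^{-3}+\epsilon^{-2}\gamma^{-2}+\gamma^{-5})$ and a lower bound $\Omega(\epsilon^{-3}+\gamma^{-5})$. These differ polynomially when $\epsilon^{2/3}\ll\gamma\ll\epsilon^{1/2}$. This leaves two questions:

* (i) *What does second-order stationarity cost under noise, and do derivatives beyond the second help?*
* (ii) *How do noise levels of different orders at different nodes combine?*

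We answer both. Let $\Delta$ be the initial gap and $\rho$ the Lipschitz constant of $\nabla^2f$. A bar denotes the arithmetic mean over nodes. Put

$$\alpha_i=\sqrt{\sigma_i\tau_i},\qquad \beta_i=\min\{\nu_i,\ \rho\tau_i/\gamma\},$$

$$N_1=\frac{\Delta\bar\alpha^2}{\epsilon^3}+\frac{\bar\sigma^2}{\epsilon^2},\qquad N_2=\frac{\Delta\bar\beta^2}{\gamma^3}+\frac{\bar\tau^2}{\gamma^2}+\frac{m\Delta\rho^2}{\gamma^3}.\tag{3}$$

For $\gamma\le\sqrt{\rho\epsilon}$, our algorithm D-MTR (Decentralized Multiscale Trust Region) uses

$$O(N_1)+\tilde O(N_2)$$

samples, and every randomized algorithm needs $\Omega(N_1+N_2)$. The notation $\tilde O$ hides a fixed power of $\log(d\Delta\rho^2/\gamma^3)$. This has three consequences.

1. The term $\epsilon^{-2}\gamma^{-2}$ is unnecessary.
2. Third-order information lowers the curvature cost from $\gamma^{-5}$ to $\gamma^{-3}$, although it cannot improve the exponent of $\epsilon$. At $\gamma=\epsilon$ the total falls from $\epsilon^{-5}$ to $\epsilon^{-3}$.
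3. Separate averages of gradient noise and Hessian noise do not determine the complexity. Two nodes with $(\sigma_i,\tau_i)=(1,a)$ and $(a,1)$ have $\bar\alpha^2=a$, whereas $\bar\sigma\bar\tau\ge1/4$.

### 1.1 Related Work

Yuan et al. [18] give near-optimal decentralized first-order rates under a common variance bound. Chen, Wei and Luo [7] let the batch size at node $i$ be proportional to $\sigma_i$, which is Neyman's allocation [13]. We use that allocation at every length scale.

Without noise, cubic regularization [12] takes $O(\epsilon^{-3/2}+\gamma^{-3})$ iterations. Stochastic methods include Natasha2 [1], Neon2 [2] and stochastic cubic regularization [16]. For general $\gamma$, the best bounds we know are those of SPIDER-SFO$^+$ [9], LENA [8] and Arjevani et al. [3], listed in Table 1. The last is the closest earlier work; its lower bounds concern zero-respecting algorithms on one machine. Zhou and Gu [19] apply recursive variance reduction to Hessians when $\gamma=\sqrt{\rho\epsilon}$. Zhou [21] treats approximate local minima of finite sums.

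Several of our tools are known. Curvature steps with random signs appear in [1, 3, 9], and recursive gradient estimates in [9, 14]. Nested reference points appear in [20], and reference points at dyadic distances in [6]. Our upper bound combines these with the observation that random signs limit how often the iterate crosses each distance.

The lower bounds build on zero-chains and random rotations [5, 17], Bernoulli masking [4], the curvature chain of [3], randomly owned links (see [21]), and the splitting argument of [15]. We add a construction that ties all the length scales of the network to one clock coordinate.

## 2 D-MTR Algorithm

This section describes D-MTR and bounds its complexity. As in the variance-reduced setting of [7], one sample may be evaluated at two points. Section 4 removes this requirement on a single machine.

### 2.1 Algorithm Design

A root node holds the iterate and communicates along a breadth-first spanning tree. The method has three components.

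**Estimating an average.** Suppose one sample at node $i$ gives an unbiased estimate of a vector or symmetric matrix, with deviation at most $a_i$. Average $\lceil a_i\bar a/(m\eta^2)\rceil$ samples at node $i$, and then average over the nodes. The result has deviation at most $\eta$ and uses at most $m+\bar a^2/\eta^2$ samples.

The routine `Estimate` combines $O(\log^2(d/\delta))$ independent copies so that the error is at most $\eta$ with probability $1-\delta$ (Lemma B.2). For $\nabla^2f(x)$ we use $a_i=\tau_i$. For $\nabla^kf(x)-\nabla^kf(x')$ with $\|x-x'\|\le\ell$, we use

$$a_i=\tau_i\ell\quad(k=1),\qquad a_i=\min\{2\tau_i,\nu_i\ell\}\quad(k=2).\tag{4}$$

**Tracking at many scales.** A standard recursive estimator pays for the length of the path. Negative-curvature steps can have total length of order $\Delta\rho/\gamma^2$, which produces the term $\epsilon^{-2}\gamma^{-2}$.

With random signs, these steps form a martingale with expected quadratic variation $O(\Delta/\gamma)$. They therefore cross a distance $\ell$ only $O(\Delta/(\gamma\ell^2))$ times on average. The noise cost of estimating a difference over distance $\ell$ grows at most like $\ell^2$, and the two factors cancel. Algorithm 2 exploits this by keeping one reference point for each radius $\ell_j=2^js$, where $s$ is the step length.

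**Node-specific restarts.** The run is divided into epochs with starting points $z_k$. Node $i$ has its own restart period $n_i$ and batch size $b_i$. With fresh samples, it computes

$$y_{i,k}=\begin{cases}\text{mean of } n_ib_i \text{ values }\nabla F_i(z_k;\xi),& n_i\text{ divides }k,\\ y_{i,k-1}+\text{mean of } b_i\text{ values }\nabla F_i(z_k;\xi)-\nabla F_i(z_{k-1};\xi),&\text{otherwise}.\end{cases}\tag{5}$$

The average $y_k=\frac1m\sum_iy_{i,k}$ estimates $\nabla f(z_k)$.

**Algorithm 1: D-MTR**

Set $x=0$. Compute $H_0\approx\nabla^2f(0)$ by `Estimate` with accuracy $\gamma/16$. Start a Hessian tracker at $0$ with accuracy $\gamma/16$.

For $k=0,\dots,K-1$:

1. Set $z_k=x$ and compute $y_k$. Start a gradient tracker at $z_k$ with accuracy $\epsilon/16$.
2. Let $g$ be $y_k$ plus the value of the gradient tracker. Let $H$ be $H_0$ plus the value of the Hessian tracker.
3. If $\lambda_{\min}(H)\le-\gamma/2$, take a corresponding unit eigenvector $v$ and set $x\leftarrow x\pm sv$ with a fair random sign (*curvature move*). Go to step 5.
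4. Let $u$ minimize $q(u)=\langle g,u\rangle+\frac12u^\top Hu$ over $\|u\|\le s$. If $q(u)\le-\epsilon s/4$, set $x\leftarrow x+u$ (*gradient move*). Otherwise record $x+u$ as the *candidate* of this epoch, and end the epoch without moving.
5. Update the Hessian tracker. End the epoch if $\|x-z_k\|\ge R$ or if it has made $n_{\rm g}$ gradient moves. Otherwise update the gradient tracker and go to step 2.

Output the candidate of a uniformly random epoch, or $0$ if that epoch has none. The run is aborted after $T$ moves, or if it would exceed the sample budget of Theorem 2.4.

**Algorithm 2: Tracker for $\nabla^kf$, started at $z$, with accuracy $\eta$**

* *Start.* Set $\hat x_0=\dots=\hat x_J=z$ and $E_0=\dots=E_{J-1}=0$.
* *Update at $x$.* The *level* $j$ is the largest index in $\{1,\dots,J-1\}$ with $\|x-\hat x_j\|\ge\ell_j$, or $0$ if there is none. Set $\hat x_0=\dots=\hat x_j=x$ and $E_0=\dots=E_{j-1}=0$. Compute $E_j\approx\nabla^kf(x)-\nabla^kf(\hat x_{j+1})$ by `Estimate`, with accuracy $\eta/J$ and $\ell=\ell_{j+1}$ in (4).
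* *Value.* Return $\sum_jE_j$.

### 2.2 Complexity Analysis of D-MTR

**Assumption 2.1.** We have $f(0)-\inf f\le\Delta$, and $\nabla^2f$ is $\rho$-Lipschitz in operator norm.

No bound is placed on $\|\nabla^2f\|$, on the smoothness constants of the $f_i$, or on the dissimilarity between nodes.

**Assumption 2.2.** Each $F_i(\cdot;\xi)$ is twice continuously differentiable, and its gradient and Hessian are unbiased for those of $f_i$. The bounds (2) hold with known $\sigma_i,\tau_i\in(0,\infty)$ and $\nu_i\in(0,\infty]$, normalized so that

$$\tau_i^2\le2\sigma_i\nu_i.\tag{6}$$

**Remark 2.3.** The normalization loses nothing. Replacing $\tau_i$ by $\min\{\tau_i,\sqrt{2\sigma_i\nu_i}\}$ leaves the class of instances unchanged; see Appendix A.

Throughout, $D$ is the diameter of the graph, and

$$\gamma^2\le\rho\epsilon,\qquad \epsilon^3\le c_0\rho\Delta^2\tag{7}$$

for a sufficiently small absolute constant $c_0\le1$. This range includes the customary choice $\gamma=\sqrt{\rho\epsilon}$.

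**Theorem 2.4.** *Suppose Assumptions 2.1–2.2 and (7) hold. Run Algorithm 1 with*

$$s=\frac{\gamma}{8\rho},\quad R=\frac\epsilon\gamma,\quad P=\min\Big\{R,\frac\Delta\epsilon\Big\},\quad n_{\rm g}=\Big\lceil\frac Ps\Big\rceil,\quad K=\Big\lceil\frac{2000\Delta}{\epsilon P}\Big\rceil,$$

$$T=\Big\lceil\frac{240\Delta}{\gamma s^2}\Big\rceil,\quad J=\lceil\log_2T\rceil+1,\quad\delta=\frac1{60T},\quad\kappa=\frac1{8000},$$

$$n_i=\min\Big\{K,\Big\lceil\frac{\sigma_i}{\tau_iR}\Big\rceil\Big\},\quad\omega_i=\frac{\sigma_i}{\sqrt{n_i}},\quad b_i=\Big\lceil\frac{9\omega_i\bar\omega}{m\kappa^2\epsilon^2}\Big\rceil.$$

*With probability at least $2/3$ the output is $(\epsilon,\gamma)$-stationary. The algorithm uses $O(N_1)+\tilde O(N_2)$ samples and $O(D\Delta\rho^2/\gamma^3)$ communication rounds. Each message contains $\tilde O(1)$ vectors and $d\times d$ matrices.*

Table 1 compares the resulting exponents with earlier work.

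**Table 1.** Sample complexity on one machine, omitting logarithms and problem constants.

| Result | Oracle | Samples |
|---|---|---|
| SPIDER-SFO$^+$ [9] | gradients of smooth samples | $\epsilon^{-3}+\epsilon^{-2}\gamma^{-2}+\gamma^{-5}$ |
| LENA [8] | gradients of smooth samples | $\epsilon^{-3}+\gamma^{-6}$ |
| Arjevani et al. [3] | order 2 | $\epsilon^{-3}+\epsilon^{-2}\gamma^{-2}+\gamma^{-5}$ |
| **Theorem 4.1(c)** | gradients of smooth samples | $\epsilon^{-3}+\gamma^{-5}$ |
| **Theorems 2.4, 4.1(a)** | order 2 | $\epsilon^{-3}+\gamma^{-5}$ (tight) |
| **Theorems 2.4, 4.1(b)** | finite $\nu$, or order 3 | $\epsilon^{-3}+\gamma^{-3}$ (tight) |

## 3 Lower Bounds Under Heterogeneous Variance

Methods that escape saddle points use eigenvectors and random perturbations, so we impose no linear-span condition.

**Definition 3.1 (Randomized decentralized algorithm).**

* **Local computation.** To take a sample, node $i$ chooses two points. A fresh $\xi\sim\mathcal D_i$ is drawn, and the node receives the value and all existing derivatives of $F_i(\cdot;\xi)$ at both points.
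* **Local communication.** In each round, nodes may take samples and then send arbitrary messages to their neighbors.
* **Decisions.** Queries, messages and the output are measurable functions of shared randomness and of the information that has reached the node concerned. At most $N$ samples are taken in total.

There are two difficulties. First, the noise of node $i$ varies on its own length scale $\sigma_i/\tau_i$. Separate orthogonal chains, as used in [7], would have to divide the gap $\Delta$ among these scales. We instead let one clock coordinate use the whole gap, and make its progress require information from all scales at once.

Second, when $\gamma^2\ll\rho\epsilon$, the gradients along a curvature chain can be far below $\epsilon$. Every unfinished point must then be excluded by its curvature alone, while the masking noise obeys three different bounds at each node.

**Theorem 3.2.** *Fix a connected graph and parameters satisfying (6) and (7). Suppose an algorithm as in Definition 3.1 finds an $(\epsilon,\gamma)$-stationary point with probability at least $2/3$ on every $d$-dimensional instance of Assumptions 2.1–2.2. If $d\ge d_0$, then*

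$$N=\Omega(N_1+N_2),$$

*and the algorithm needs $\Omega(D\Delta\rho^2/\gamma^3)$ rounds. The implied constants are absolute. The threshold $d_0$ is polynomial in $m$, $N$, the finite parameters and their reciprocals.*

Thus D-MTR is optimal in rounds, and optimal in samples up to a logarithmic factor on $N_2$.

**Remark 3.3.** Fix the noise profile and let $\epsilon$ be small enough. Then the proof of $\Omega(N_1)$ uses only the condition $\|\nabla f\|\le\epsilon$. Running D-MTR with $\gamma=\sqrt{\rho\epsilon}$ therefore gives the optimal $\epsilon^{-3}$ term for every larger $\gamma$ as well.

**Remark 3.4.** If $\frac1m\sum_i\tau_i^2=\bar L^2$, Hölder's inequality gives $\bar\alpha^2\le\bar L\,(\frac1m\sum_i\sigma_i^{2/3})^{3/2}$, with equality when $\tau_i\propto\sigma_i^{1/3}$. So the $2/3$-power mean in the lower bound of [7] is the worst case of $\bar\alpha^2$ over such profiles.

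## 4 One-Point and Gradient-Only Oracles

The model of [3] allows only one point per sample. A *one-point oracle of order $p\in\{2,3\}$* returns unbiased symmetric estimates of $\nabla f(x),\dots,\nabla^pf(x)$, for $f\in C^p$. In operator norm, the errors have second moments at most $\sigma^2$, $\tau^2$ and, if $p=3$, $\nu^2<\infty$. The estimates need not be derivatives of one another.

**Theorem 4.1.** *Let $m=1$, suppose Assumption 2.1 holds, and treat $\Delta,\rho,\sigma,\tau,\nu,L$ as positive constants. For small $\epsilon$ and $\gamma\le\sqrt{\rho\epsilon}$, the following hold with success probability $2/3$.*

* *(a) With a one-point oracle of order 2, $O(\epsilon^{-3})+\tilde O(\gamma^{-5})$ calls suffice. In high dimension, $\Omega(\epsilon^{-3}+\gamma^{-5})$ are necessary.*
* *(b) With a one-point oracle of order 3, $O(\epsilon^{-3})+\tilde O(\gamma^{-3})$ calls suffice. In high dimension, $\Omega(\epsilon^{-3}+\gamma^{-3})$ are necessary.*
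* *(c) Suppose every $F(\cdot;\xi)$ has an $L$-Lipschitz gradient and a $\rho$-Lipschitz Hessian, and the gradient variance is at most $\sigma^2$. Then $O(\epsilon^{-3})+\tilde O(\gamma^{-5})$ evaluations of sample gradients suffice, with no Hessians.*

## 5 Conclusion

We characterized the sample and round complexity of finding second-order stationary points when noise levels of three orders vary across nodes. On one machine, the result removes the mixed term from earlier bounds and shows that third-order information restores the noiseless exponent of $\gamma$.

Three questions remain. The logarithmic factor on $N_2$ is not tight. The $\gamma^{-3}$ rate uses Hessian matrices, and we do not know whether Hessian–vector products can attain it. Finally, our hard instances allow local Hessian Lipschitz constants of order $m\rho$, in analogy with the smoothness assumption of [7]. If every $\nabla^2f_i$ is $\rho$-Lipschitz, $N_2$ may be improvable.

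## References

1. Z. Allen-Zhu. Natasha 2: Faster non-convex optimization than SGD. *NeurIPS*, 2018.
2. Z. Allen-Zhu and Y. Li. Neon2: Finding local minima via first-order oracles. *NeurIPS*, 2018.
3. Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, A. Sekhari and K. Sridharan. Second-order information in non-convex stochastic optimization: Power and limitations. *COLT*, 2020.
4. Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.
5. Y. Carmon, J. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
6. Y. Carmon, A. Jambulapati, Y. Jin and A. Sidford. A whole new ball game: A primal accelerated method for matrix games and minimizing the maximum of smooth functions. *SODA*, 2024.
7. H. Chen, K. Wei and L. Luo. Decentralized non-convex stochastic optimization with heterogeneous variance. arXiv:2602.11789, 2026.
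8. Z. Chen, D. Zhou and Q. Gu. Faster perturbed stochastic gradient methods for finding local minima. *ALT*, 2022.
9. C. Fang, C. J. Li, Z. Lin and T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.
10. S. Minsker. Sub-Gaussian estimators of the mean of a random matrix with heavy-tailed entries. *Ann. Statist.*, 2018.
11. J. Moré and D. Sorensen. Computing a trust region step. *SIAM J. Sci. Stat. Comput.*, 1983.
12. Y. Nesterov and B. Polyak. Cubic regularization of Newton method and its global performance. *Math. Program.*, 2006.
13. J. Neyman. On the two different aspects of the representative method. *J. Roy. Statist. Soc.*, 1934.
14. L. Nguyen, J. Liu, K. Scheinberg and M. Takáč. SARAH: A novel method for machine learning problems using stochastic recursive gradient. *ICML*, 2017.
15. K. Scaman, F. Bach, S. Bubeck, Y. T. Lee and L. Massoulié. Optimal algorithms for smooth and strongly convex distributed optimization in networks. *ICML*, 2017.
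16. N. Tripuraneni, M. Stern, C. Jin, J. Regier and M. Jordan. Stochastic cubic regularization for fast nonconvex optimization. *NeurIPS*, 2018.
17. B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.
18. K. Yuan, X. Huang, Y. Chen, X. Zhang, Y. Zhang and P. Pan. Revisiting optimal convergence rate for smooth and non-convex stochastic decentralized optimization. *NeurIPS*, 2022.
19. D. Zhou and Q. Gu. Stochastic recursive variance-reduced cubic regularization methods. *AISTATS*, 2020.
20. D. Zhou, P. Xu and Q. Gu. Stochastic nested variance reduction for nonconvex optimization. *NeurIPS*, 2018.
21. Q. Zhou. Near-optimal complexity of finding approximate local minima of nonconvex finite sums. arXiv:2611.05807, 2026.

## A Discussion on the Noise Assumptions

Let $\zeta_i=F_i-f_i$. The deviation satisfies the triangle inequality, and its square is subadditive over independent summands. The triangle inequality and (2) give (4) for $k=2$. For $k=1$, integrate $\nabla^2\zeta_i$ along the segment and use Minkowski's inequality.

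To justify (6), fix a unit vector $v$ and $a>0$. Then

$$2a\nabla^2\zeta_i(x)v=\nabla\zeta_i(x+av)-\nabla\zeta_i(x-av)-\int_{-a}^a\big(\nabla^2\zeta_i(x+tv)-\nabla^2\zeta_i(x)\big)v\,dt.$$

Taking $L^2$ norms gives $\operatorname{dev}(\nabla^2F_i)\le\sigma_i/a+\nu_ia/2$. The minimum over $a$ is $\sqrt{2\sigma_i\nu_i}$. This is Landau's classical inequality, applied to the noise.

## B Some Basic Results

Matrices and tensors carry the operator norm. From (7) and the parameter choices,

$$8s\le P\le R,\quad \gamma s\le\frac\epsilon8,\quad\rho s^2\le\frac{\epsilon}{64},\quad P\le sn_{\rm g}\le2P,\quad K\epsilon P\le2001\Delta.\tag{8}$$

In particular $K=O(T)$.

**Lemma B.1 (Minsker [10]).** *Let $Y_1,\dots,Y_n$ be i.i.d. symmetric $d\times d$ matrices with $\|\mathbb EY_1^2\|\le a^2$. Let $\psi(t)=\operatorname{sign}(t)\log(1+|t|+t^2/2)$, applied to eigenvalues. For $u>0$ and $\vartheta=u/a^2$,*

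$$\mathbb P\Big(\Big\|\frac1{n\vartheta}\sum_l\psi(\vartheta Y_l)-\mathbb EY_1\Big\|\ge u\Big)\le2d\,e^{-nu^2/(2a^2)}.$$

The next lemma uses repeated recentering, an idea also found in [10].

**Lemma B.2.** *Let $Y$ be a random vector or symmetric matrix with $\operatorname{dev}(Y)\le\eta$, and let $\delta\le1/2$. From $O(\log^2(d/\delta))$ independent copies one can estimate $\mathbb EY$ within $\eta$, with probability at least $1-\delta$.*

*Proof.* Consider matrices first, and take one copy as the initial center $M$. Since $\mathbb E\|M-\mathbb EY\|_F^2\le d\eta^2$, its error is at most $e_0=\eta\sqrt{2d/\delta}$ with probability at least $1-\delta/2$.

If a fixed center $M$ has error at most $e$, then $\|\mathbb E(Y-M)^2\|\le(\eta+e)^2$. Apply Lemma B.1 to $n$ fresh copies of $Y-M$. This gives a new center with error at most $(\eta+e)/4$, except with probability $2d\exp(-n/32)$.

Repeat this $t=\lceil\log_4(2e_0/\eta)\rceil$ times with $n=\lceil32\log(4dt/\delta)\rceil$. With probability at least $1-\delta$, the final error is at most $\eta/3+4^{-t}e_0\le\eta$.

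For a vector, use the matrix $\begin{pmatrix}0&Y\\Y^\top&0\end{pmatrix}$, which has the same deviation. ∎

**Lemma B.3.** *Suppose all calls to `Estimate` meet their accuracy. During the first $T$ moves, the value of a tracker updated at $x$ is within $\eta$ of $\nabla^kf(x)-\nabla^kf(z)$. Every use of (4) is valid.*

*Proof.* We have $\|x-\hat x_J\|\le sT<\ell_J$. Together with the maximality of the level $j$, this gives $\|x-\hat x_{j+1}\|<\ell_{j+1}$. By induction, each $E_j$ is within $\eta/J$ of $\nabla^kf(\hat x_j)-\nabla^kf(\hat x_{j+1})$. These differences telescope. ∎

**Lemma B.4.** *Suppose each $z_k$ is determined before the samples for $y_k$ are drawn, and $\|z_k-z_{k-1}\|\le2R$. Then $e_k:=y_k-\nabla f(z_k)$ satisfies $\mathbb E\|e_k\|^2\le\kappa^2\epsilon^2$. Computing all the $y_k$ takes $O(N_1+mK)$ samples.*

*Proof.* The restart times are deterministic. Hence $e_k$ is a sum of martingale differences over a fixed index set, and they are orthogonal. Since $(n_i-1)\tau_iR\le\sigma_i$,

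$$\mathbb E\|e_k\|^2\le\frac1{m^2}\sum_i\Big(\frac{\sigma_i^2}{n_ib_i}+\frac{4(n_i-1)\tau_i^2R^2}{b_i}\Big)\le\frac9{m^2}\sum_i\frac{\omega_i^2}{b_i}\le\kappa^2\epsilon^2.$$

Because $n_i\le K$, node $i$ takes at most $3Kb_i$ samples. The total is $O(mK+K\bar\omega^2/\epsilon^2)$.

If $P<R$, then $K=2000$ and $\bar\omega\le\bar\sigma$. If $P=R$, then $KR=O(\Delta/\epsilon)$ and $\bar\omega\le\bar\sigma/\sqrt K+\sqrt R\,\bar\alpha$. In both cases $K\bar\omega^2/\epsilon^2=O(N_1)$. ∎

## C The Proof of Theorem 2.4

We analyze a *stopped run*. It has no sample budget, and it halts after $T$ moves or immediately after the first inaccurate call to `Estimate`. If it halts early, extend the sequence $z_k$ by repeating its last term, so that every $e_k$ is defined.

Consecutive $z_k$ are at distance at most $R+s\le2R$, so Lemma B.4 applies. By Lemma B.3, every decision in epoch $k$ uses estimates with

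$$\|g-\nabla f(x)\|\le\epsilon/16+\|e_k\|,\qquad\|H-\nabla^2f(x)\|\le\gamma/8.$$

**Lemma C.1 (Descent).** *In the stopped run:*

1. *A curvature move changes $f$ by at most $-\gamma s^2/6$, in expectation over its sign.*
2. *A gradient move in epoch $k$ changes $f$ by at most $-\epsilon s/6+s\|e_k\|$.*
3. *If $\|e_k\|\le0.4\epsilon$, a candidate of epoch $k$ is $(\epsilon,\gamma)$-stationary.*

*Proof.* In a curvature move, $v^\top\nabla^2f(x)v\le-3\gamma/8$ and the linear Taylor term has mean zero. The expected change is at most $-3\gamma s^2/16+\rho s^3/6=-\gamma s^2/6$.

By (8), a gradient move changes $f$ by at most

$$q(u)+\Big(\frac\epsilon{16}+\|e_k\|\Big)s+\frac{\gamma s^2}{16}+\frac{\rho s^3}6\le-\frac{\epsilon s}6+s\|e_k\|.$$

For the third claim, the trust-region optimality conditions [11] give $\lambda\ge0$ with

$$g+Hu=-\lambda u,\qquad H+\lambda I\succeq0,\qquad\lambda(s-\|u\|)=0.$$

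Thus $q(u)=-\frac12u^\top(H+\lambda I)u-\frac\lambda2\|u\|^2\le-\lambda s^2/2$. At a candidate, $q(u)>-\epsilon s/4$, so $\|g+Hu\|\le\lambda s<\epsilon/2$. Therefore

$$\|\nabla f(x+u)\|\le\frac\epsilon2+\frac\epsilon{16}+\|e_k\|+\frac{\gamma s}8+\frac{\rho s^2}2\le0.6\epsilon+\|e_k\|.$$

Also $\lambda_{\min}(\nabla^2f(x+u))\ge-\gamma/2-\gamma/8-\rho s\ge-\gamma$. ∎

A *marker* is a stored point that starts at $0$ and is occasionally reset to the current iterate. Each reset is decided before the next random sign is drawn. An *$\ell$-crossing* is a reset that moves the marker by at least $\ell$. The epoch starting point is a marker, reset at the end of each epoch. So is each $\hat x_j$, with tracker restarts counted as resets.

**Lemma C.2 (Crossings).** *Let $A$ and $B$ count the gradient moves and curvature moves. Then $\mathbb E[\epsilon sA+\gamma s^2B]\le12\Delta$. For every marker and every $\ell>0$,*

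$$\mathbb E[\text{number of }\ell\text{-crossings}]\le\frac{24\Delta}{\epsilon\ell}+\frac{48\Delta}{\gamma\ell^2}.\tag{9}$$

*Proof.* The iterates are bounded, so we may sum Lemma C.1 in expectation. Each epoch has at most $n_{\rm g}$ gradient moves. Lemma B.4 and (8) give

$$\tfrac16\mathbb E[\epsilon sA+\gamma s^2B]\le\Delta+sn_{\rm g}K\kappa\epsilon\le2\Delta.$$

The resets divide the moves into intervals. For an interval $I$, let $A_I$ count its gradient moves and let $V_I$ be the sum of its curvature steps.

Consider $\sum_I\|V_I\|^2$ as the run proceeds, including the current interval. It is unchanged by resets and gradient moves. At each curvature move it increases by exactly $s^2$ in conditional expectation. Hence $\mathbb E\sum_I\|V_I\|^2=s^2\mathbb EB$.

An interval ending in an $\ell$-crossing has $sA_I\ge\ell/2$ or $\|V_I\|\ge\ell/2$. The expected number of such intervals is at most $2s\mathbb EA/\ell+4s^2\mathbb EB/\ell^2$, which gives (9). ∎

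**Lemma C.3 (Mixed term).** *The quantity $X=\Delta\bar\tau^2/(\gamma\epsilon^2)$ satisfies $X\le4N_1^{2/3}N_2^{1/3}+2N_2$.*

*Proof.* If $\beta_i=\nu_i$, then (6) gives $\tau_i^3\le2\alpha_i^2\beta_i$. Otherwise $\tau_i=\gamma\beta_i/\rho\le R\beta_i$. By Hölder's inequality,

$$\bar\tau\le2^{1/3}\bar\alpha^{2/3}\bar\beta^{1/3}+R\bar\beta.$$

Square this and multiply by $\Delta/(\gamma\epsilon^2)$. ∎

*Proof of Theorem 2.4.* **Samples.** There are at most $3T$ calls to `Estimate`. Their additive costs $m$, together with the cost of $H_0$, total $\tilde O(mT+\bar\tau^2/\gamma^2)=\tilde O(N_2)$.

An update at level $j\ge1$ is an $\ell_j$-crossing of $\hat x_j$. So the expected number of such updates obeys (9) with $\ell=\ell_j$. The same holds at level $0$, because $\mathbb E[A+B]\le12\Delta/(\gamma s^2)$.

The gradient tracker is updated only within distance $R$ of $z_k$, so it uses only levels with $\ell\le2R$. There, (9) is $O(\Delta/(\gamma\ell^2))$ and $\bar a=2\bar\tau\ell$. Each level costs $\tilde O(X)$ in expectation.

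For the Hessian tracker, $\bar a\le2\bar\tau$, and $\bar a\le16\ell\bar\beta$ since $\ell\ge s$. Each level costs

$$\tilde O\Big(\Big(\frac\Delta{\epsilon\ell}+\frac\Delta{\gamma\ell^2}\Big)\frac{\bar a^2}{\gamma^2}\Big)\le\tilde O\Big(\frac{\Delta\bar\tau\bar\beta}{\epsilon\gamma^2}+\frac{\Delta\bar\beta^2}{\gamma^3}\Big)\le\tilde O\big(\sqrt{XN_2}+N_2\big).$$

Sum over the $J$ levels and add the cost from Lemma B.4. The expected total is $O(N_1+\mathcal L(X+N_2))$, where $\mathcal L=J^3\log^2(d/\delta)$. Young's inequality gives $\mathcal LN_1^{2/3}N_2^{1/3}\le N_1+\mathcal L^3N_2$. By Lemma C.3, the expected total is therefore $O(N_1+\mathcal L^3N_2)$. Set the sample budget to 20 times this bound.

**Success.** Each of the following events has probability at most $1/20$ in the stopped run: an inaccurate call, reaching $T$ moves, and exceeding the sample budget. Outside them, the actual run equals the stopped run and completes all epochs.

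An epoch without a candidate ends in an $R$-crossing or contains $n_{\rm g}$ gradient moves. Since $\gamma R^2=\epsilon R$, Lemma C.2 bounds the expected number of such epochs by

$$\frac{72\Delta}{\epsilon R}+\frac{12\Delta}{\epsilon P}\le0.042K.$$

For the random output epoch, $\mathbb P(\|e_k\|>0.4\epsilon)\le(2.5\kappa)^2$. By Lemma C.1, the failure probability is at most $3/20+0.042+(2.5\kappa)^2<1/3$.

**Rounds.** Each move and each epoch start needs $O(1)$ traversals of the spanning tree. The total is $O(D(T+K))=O(D\Delta\rho^2/\gamma^3)$. ∎

## D The Proof of Theorem 3.2

In this appendix $c$ and $C$ denote small and large absolute constants, and $T$ denotes the length of a chain.

Fix a smooth nonincreasing function $\chi$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Put $S=1-\chi$ and $W(a)=\int_{-\infty}^aS$. For a sufficiently large absolute constant $C_1$, define

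$$r=C_1\sqrt{\epsilon/\rho},\qquad\ell=C_1\gamma/\rho,\qquad r_i=\sigma_i/\tau_i.$$

By (7), both $\Delta/(\epsilon r)$ and $\Delta/(\gamma\ell^2)$ exceed any required absolute constant.

### D.1 Hiding coordinates

A *template* is a smooth instance on $\mathbb R^{d_1}$ with $\xi\in\{0,1\}$, objective $h$, a target coordinate and a threshold $\theta>0$. It must satisfy four conditions.

* **(T1)** We have $h(0)=0$, $h\ge-\Delta$ and $\|\nabla^3h\|\le\rho/2$. For $k=1,2,3$, the root mean square of $\|\nabla^k\zeta_i\|$ is at most $\sigma_i/2$, $\tau_i/2$, $\nu_i/2$ respectively.
* **(T2)** The functions $\nabla h$, $\nabla^2h$ and $\nabla^k\zeta_i$ for $0\le k\le3$ are bounded. The function $\langle w,\nabla h(w)\rangle$ is bounded below.
* **(T3)** At every $(2\epsilon,2\gamma)$-stationary point, the target coordinate has absolute value at least $\theta$.
* **(T4)** There is a *disclosure rule*. It maps the current set $\mathcal K$ of disclosed coordinates, together with $(i,\xi,w_{\mathcal K})$, to a set $\mathcal K'\supseteq\mathcal K$. If all coordinates of $w$ outside $\mathcal K$ are below $\theta$ in absolute value, then $F_i(\cdot;\xi)=F_i(\Pi_{\mathcal K'}\,\cdot\,;\xi)$ near $w$. Here $\Pi_{\mathcal K'}$ sets the coordinates outside $\mathcal K'$ to zero.

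By (6), the noise bounds in (T1) hold whenever

$$(\mathbb E\|\nabla^k\zeta_i\|^2)^{1/2}\le\tfrac14\sigma_ir_i^{1-k},\qquad k=1,2,3.\tag{10}$$

For a $d\times d_1$ matrix $U$ with orthonormal columns, define

$$F_i^U(x;\xi)=\chi(\|x\|/M)\,F_i(U^\top x;\xi)+A_0M\,W(2\|x\|/M).\tag{11}$$

Let $U$ be uniformly random. In the *ideal run*, each query is answered using $F_i(\Pi_{\mathcal K'}\,\cdot\,;\xi)$ in (11). The rule is applied to both points of a sample with the same $\mathcal K$, and the two resulting sets are united.

**Lemma D.1.** *For suitable $A_0,M$ and large $d$, the instance (11) satisfies Assumptions 2.1–2.2. The success probability of an algorithm is at most $1/10$ plus the probability that its ideal run discloses the target.*

*Proof.* Choose $2A_0>\epsilon+(1+2\|\chi'\|_\infty)\sup\|\nabla h\|$. Below, the constants in $O(1/M)$ depend on the template but not on $d$ or $U$.

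The objective $f$ of (11) has $f(0)=0$ and $f\ge-\Delta$. We have $|h(w)|\le\|w\|\sup\|\nabla h\|$. By (T2) and the Leibniz rule, the bounds on the third derivative and on the noise increase by $O(1/M)$. The assumptions therefore hold for large $M$.

For $\|x\|\ge M$, the last term of (11) has gradient norm $2A_0$, so $\|\nabla f(x)\|>\epsilon$.

For $\|x\|\le M$ and $w=U^\top x$, we have $\nabla f(x)=U\nabla h(w)+ax$ with $0\le a\le4A_0/M$. Hence (T2) gives

$$\|\nabla f(x)\|^2\ge\|\nabla h(w)\|^2-O(1/M),\qquad\nabla^2f(x)=U\nabla^2h(w)U^\top+O(1/M).$$

For large $M$, success thus requires that $\|x\|<M$ and that $U^\top x$ is $(2\epsilon,2\gamma)$-stationary for $h$.

Order the samples chronologically. The ideal transcript depends on $U$ only through the disclosed columns. Given these columns and the transcript, each other column $u$ is uniform on the unit sphere of a subspace of dimension at least $d-d_1$. For a query or output with $\|x\|\le2M$, Chebyshev's inequality gives

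$$\mathbb P(|\langle u,x\rangle|\ge\theta)\le\frac{4M^2}{(d-d_1)\theta^2}.$$

If $d\ge d_1+40(2N+1)d_1M^2/\theta^2$, then with probability at least $9/10$ none of these events occurs. Answers at $\|x\|>2M$ do not involve the template. So, on this event, (T4) shows inductively that the real and ideal runs agree. By (T3), the algorithm then fails unless the target was disclosed. ∎

For the templates below, $d_1$, $1/\theta$ and the bounds in (T2) are polynomial in $m$, the parameters and their reciprocals. This gives the stated form of $d_0$.

### D.2 The two estimation terms

Take $d_1=1$ and $\xi\sim\mathrm{Bernoulli}(p)$, and let

$$F_i=\frac{a_i}{\bar a}\Big[h+\Big(\frac\xi p-1\Big)Z_i\Big].\tag{12}$$

We use two choices:

$$h=-3\epsilon w\chi(|w|/r),\quad Z_i=-3\epsilon w\chi(|w|/r_i),\quad a_i=\sigma_i,\quad\frac1p=1+\frac{c\bar\sigma^2}{\epsilon^2};$$

$$h=-2\gamma w^2\chi(|w|/\ell),\quad Z_i=-2\gamma w^2\chi(|w|/r_i),\quad a_i=\tau_i,\quad\frac1p=1+\frac{c\bar\tau^2}{\gamma^2}.$$

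Since $\mathbb E(\xi/p-1)^2=1/p-1$, both satisfy (10) for small $c$. The choice of $r$ and $\ell$ gives the rest of (T1), and compact support gives (T2).

Let $\theta=\min\{r,\ell,r_1,\dots,r_m\}$. For $|w|<\theta$ we have $h'=-3\epsilon$ in the first case and $h''=-4\gamma$ in the second, so (T3) holds. In this region $F_i(\cdot;0)=0$, so the coordinate is disclosed only when $\xi=1$.

Lemma D.1 gives $Np\ge1/2$. Therefore

$$N\ge c\bar\sigma^2/\epsilon^2\qquad\text{and}\qquad N\ge c\bar\tau^2/\gamma^2.\tag{13}$$

### D.3 The curvature terms

Let $\Lambda(a)=-a^2\chi(|a|/2)$. Let $\Psi(a)$ be proportional to $\int_0^{|a|}S(b)\chi(b/2)\,db$, with $\Psi(2)=1$. Then $\Psi$ vanishes on $[-1,1]$, is convex on $[-2,2]$, is at least $1$ for $|a|\ge2$, and is constant for $|a|\ge4$. With $w_0=2$, put

$$h(w)=\sum_{n=1}^T\Psi(w_{n-1})\Lambda(w_n).$$

We call the $n$-th summand link $n$. Each link involves two adjacent coordinates, so $h\ge-CT$ and $\|\nabla^3h\|\le C$. Each $\partial_nh$ is bounded and vanishes for $|w_n|\ge4$, so $\langle w,\nabla h\rangle\ge-CT$.

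If $|w_T|<2$, let $n\ge1$ be the first index with $|w_n|<2$. Since $\Lambda\le0$,

$$\partial_n^2h=-2\Psi(w_{n-1})+\Psi''(w_n)\Lambda(w_{n+1})\le-2,$$

where the last term is absent if $n=T$.

All functions in this subsection are finally rescaled by $F\mapsto2\gamma\ell^2F(\cdot/\ell)$, and thresholds by $\ell$. We take $T=\lfloor c\Delta/(\gamma\ell^2)\rfloor\ge2$. The objective then satisfies (T1)–(T3), with target $w_T$ and any unscaled threshold $\theta\le1$.

**Noise.** For $0<b\le1$, define

$$Z^b(w)=-\sum_{n=1}^T\Psi(w_{n-1})\,w_n^2\,\chi(2|w_n|/b)\;\chi\Big(2\sum_{l>n}\Psi(2w_l)\Big).$$

Term $n$ and all its derivatives vanish unless $|w_{n-1}|>1$ and $|w_l|<1$ for all $l\ge n$. So at most one term contributes at any point.

The last factor has derivatives of order at most three bounded by $C$. Indeed, the second and third derivatives of the inner sum are diagonal with bounded entries. Its gradient is bounded wherever the sum is at most $1$, because $\Psi'^2\le2\|\Psi''\|_\infty\Psi$. The Leibniz rule now gives

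$$\|\nabla^kZ^b\|\le Cb^{2-k},\qquad0\le k\le3.$$

Use (12) with

$$a_i=\min\{\tau_i,\nu_i\ell\},\quad b(i)=\min\Big\{1,\frac{\sigma_i}{a_i\ell}\Big\},\quad Z_i=Z^{b(i)},\quad\frac1p=1+\frac{c\bar a^2}{\gamma^2}.$$

After rescaling, the noise of order $k$ is at most $\frac14a_i(b(i)\ell)^{2-k}$. For $k=1,2$ this is at most $\sigma_i/4$ and $\tau_i/4$. For $k=3$ it equals $\frac14\max\{a_i/\ell,a_i^2/\sigma_i\}$, which is at most $\nu_i/2$ by (6).

Take $\theta=\min_ib(i)/2$. Suppose $\mathcal K=\{1,\dots,n-1\}$ and all later coordinates are below $\theta$ in absolute value. Locally, both $h$ and $Z_i$ depend on those coordinates only through the summand $-\Psi(w_{n-1})w_n^2$. It cancels in (12) when $\xi=0$. The rule therefore discloses coordinate $n$ when $\xi=1$, and nothing otherwise.

By Markov's inequality, the target is disclosed with probability at most $Np/T$. Since $\bar a/\ell\ge\bar\beta/C_1$, Lemma D.1 gives

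$$N\ge\frac T{2p}\ge\frac{c\Delta\bar\beta^2}{\gamma^3}.\tag{14}$$

**The noiseless term.** Give link $n$ to an independent uniformly random node $I_n$. Let $F_i$ be $m$ times the sum of the links of node $i$, and take $\theta=1$. When $\mathcal K=\{1,\dots,n-1\}$, only a sample at $I_n$ discloses coordinate $n$.

Since $\Lambda(0)=0$, the ideal answers before that sample reveal nothing about $I_n$ except the nodes tried and excluded at this stage. So link $n$ takes at most $m/20$ samples with probability at most $1/20$. Finishing within $mT/40$ samples requires at least $T/2$ such links, which has probability at most $1/10$. Hence

$$N\ge mT/40\ge cm\Delta\rho^2/\gamma^3.\tag{15}$$

**Rounds.** Suppose $D\ge1$, and give the odd and even links to two nodes at distance $D$. In round $t=0,1,\dots$, let $n=\lfloor t/D\rfloor+1$. Define an ideal run in which the owner of link $n$ is answered using coordinates $1,\dots,n$, and the other owner using $1,\dots,n-1$.

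Messages between the two take $D$ rounds. By induction, each owner's queries depend only on the columns currently assigned to it. If the remaining coordinates of a query are small, all that owner's later links vanish locally, because their factors $\Psi$ do. The union bound of Lemma D.1 thus applies unchanged.

Before round $(T-1)D$, no ideal answer involves column $T$, so the success probability is at most $1/10$. This proves the bound on rounds.

### D.4 The gradient term

Let $T=\lfloor c\Delta/(\epsilon r)\rfloor\ge2$ and $J=\lfloor\log_2T\rfloor$. Group the nodes by length scale. For $0\le j\le J$, put

$$\mathcal G_j=\{i:2^{j-1}r<r_i\le2^jr\},\quad\Sigma_j=\frac1m\sum_{i\in\mathcal G_j}\sigma_i,\quad\Sigma=\sum_j2^{-j/2}\Sigma_j,\quad\mu_j=\frac{2^{-j/2}\Sigma_j}\Sigma.$$

Let $\mathcal G=\bigcup_j\mathcal G_j$. We assume $\mathcal G\neq\emptyset$, since (16) below is otherwise trivial.

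**Construction.** The coordinates are a *clock* $t$, *gates* $v_1,\dots,v_T$, and *keys* $y_{jk}$ for $0\le j\le J$ and $0\le k\le T+1$. The clock is pushed forward at open gates and backward at closed ones. Opening a gate requires enough of the keys active at that time, and group $j$ changes its key every $2^j$ time units.

Fix a smooth $\phi\ge0$ with compact support in $(-1,1)$ and $\sum_{n\in\mathbb Z}\phi(t-n)=1$. Put $\phi_{jk}(t)=\phi(2^{-j}t-k)$ and $\Phi(a)=\int_{-\infty}^a\chi(|b|/4)\,db$. Set $o_n=S(v_n)$ for $1\le n\le T$, with $o_n=1$ for $n\le0$ and $o_n=0$ for $n>T$. Define

$$\Gamma(t,v)=\sum_n\phi(t-n)o_n,\qquad Q(t,y)=\sum_{j,k}\mu_j\phi_{jk}(t)S(y_{jk}),$$

$$Z_j=-2^j\sum_k\phi_{jk}(t)\big[\Phi(2^{-j}y_{jk})-\Phi(0)\big],$$

$$h_1=\int_0^t\big(1-2\Gamma(a,v)\big)\,da,\qquad h_2=\sum_j\sqrt{\mu_j}Z_j+4\sum_{j,k}W(|y_{jk}|/2),$$

$$h_3=-\Gamma\,S(4Q)\sum_{n=1}^T\phi(t-n)\Phi(v_n),\qquad h=A_1h_1+h_2+\delta_1h_3+\sum_{n=1}^TW(-v_n).$$

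At each $t$, at most two translates of $\phi$ contribute to each sum over $n$ or $k$. Since $\sum_j\mu_j=1$, the function $h_3$ and its first three derivatives are bounded by $C$. Likewise $\|\nabla^lZ_j\|\le C2^{j(1-l)}$ for $0\le l\le3$.

The derivatives of $h_1$ in $v$ alone are diagonal, and those involving $t$ involve at most two gates. The terms containing $W$ are separable. Hence, for absolute constants $A_1$ and $\delta_1$, we have $h(0)=0$, $h\ge-CT$ and $\|\nabla^3h\|\le C$.

Every partial derivative of $h$ is bounded. Once a coordinate is large in absolute value, its partial derivative is zero or has the sign of that coordinate. So $\langle w,\nabla h(w)\rangle$ is bounded below.

**Lemma D.2.** *For a small absolute $\delta_1$ and a large absolute $A_1$, the inequality $\|\nabla h\|\le\delta_1/20$ implies $v_T>1$.*

*Proof.* For small $\delta_1$, the hypothesis gives $\|\nabla_yh_2\|\le1/4$. If $|y_{jk}|\ge4$, then $|\partial h_2/\partial y_{jk}|\ge1$. So all $|y_{jk}|<4$. For $-4<y_{jk}<2$ we have $\partial h_2/\partial y_{jk}\le-\sqrt{\mu_j}\phi_{jk}$. Therefore

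$$\sum_{y_{jk}<2}\mu_j\phi_{jk}^2\le\frac1{16},\qquad|\partial_th_2|\le C\sum_j2^{-j}\le C.$$

For large $A_1$, it follows that $|1-2\Gamma|\le1/4$. Thus $\Gamma\in[3/8,5/8]$, which forces $0<t<T+1$.

On this range $\sum_{j,k}\mu_j\phi_{jk}=1$, with at most two nonzero terms for each $j$. By the Cauchy–Schwarz inequality,

$$1-Q\le\sum_{y_{jk}<2}\mu_j\phi_{jk}\le\frac{\sqrt2}4<\frac12.$$

Hence $S(4Q)=1$.

Since $1-\Gamma\ge3/8$, some $n\ge1$ has $\phi(t-n)\ge3/16$ and $o_n<1$. Suppose $n\le T$, so that $v_n<2$. Every summand of $h$ is nonincreasing in $v_n$. If $v_n\le-2$, then $\partial h/\partial v_n\le-1$. Otherwise $\Phi'(v_n)=1$, and

$$\frac{\partial h}{\partial v_n}\le-\delta_1\cdot\frac38\cdot\frac3{16}<-\frac{\delta_1}{20}.$$

Both cases contradict the hypothesis. So $n>T$ and $t>T$. Now $\Gamma>0$ requires $S(v_T)>0$, that is, $v_T>1$. ∎

**Noise.** For $i\in\mathcal G_j$, draw $\xi\sim\mathrm{Bernoulli}(p_j)$ and set

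$$F_i=\Big(h-\sum_l\sqrt{\mu_l}Z_l\Big)+\frac\xi{p_j}\frac{\sigma_i}{\Sigma_j}\sqrt{\mu_j}Z_j,\qquad\frac1{p_j}=1+\frac{c\Sigma_j^2}{\epsilon^2\mu_j}.$$

Nodes outside $\mathcal G$ receive only the first bracket. The average objective is $h$.

Rescale by $F\mapsto(40\epsilon/\delta_1)\,rF(\cdot/r)$. The noise of order $k$ at $i\in\mathcal G_j$ is then at most $\frac14\sigma_i(2^jr)^{1-k}$, which implies (10). With Lemma D.2, this gives (T1)–(T3) for the target $v_T$ and unscaled threshold $1$.

**Disclosure.** We continue in unscaled coordinates. The clock is disclosed from the start. Call key $(j,k)$ *active* at $t$ if $|2^{-j}t-k|<1$. The rule has two parts.

1. A sample in $\mathcal G_j$ with $\xi=1$ discloses the active keys of group $j$.
2. Suppose the disclosed gates are $v_1,\dots,v_n$, with $0\le n<T$. Then $v_{n+1}$ is disclosed if $t\in(n,n+1)$ and the groups that already have a disclosed active key have total $\mu$-weight at least $1/4$.

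We check (T4). Small undisclosed keys enter only through the $Z_j$, which part 1 covers. Small undisclosed gates enter only through the factors $\Phi$ in $h_3$. For $t\le n$ their coefficients vanish locally. For $t\ge n+1$, $\Gamma$ vanishes locally. For $t\in(n,n+1)$ only $v_{n+1}$ can enter, and $S(4Q)$ vanishes locally unless the weight condition holds.

**Counting.** A key of group $j$ is active on $2^{j+1}$ of the intervals $(n,n+1)$. Disclosing all the gates therefore requires

$$\sum_{\text{disclosed }(j,k)}2^{j+1}\mu_j\ge\frac T4.$$

A sample in $\mathcal G_j$ discloses at most four keys, and does so with probability at most $p_j$. In expectation it increases the left side by at most

$$8p_j2^j\mu_j\le\frac{C\epsilon^22^j\mu_j^2}{\Sigma_j^2}=\frac{C\epsilon^2}{\Sigma^2}.$$

This bound does not depend on the node chosen, so it covers adaptive allocations. Markov's inequality and Lemma D.1 give $N\ge cT\Sigma^2/\epsilon^2$. For $i\in\mathcal G_j$ we have $2^{-j/2}\sigma_i\ge\sqrt{r/2}\,\alpha_i$. Hence

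$$N\ge\frac{c\Delta}{\epsilon^3}\Big(\frac1m\sum_{i\in\mathcal G}\alpha_i\Big)^2.\tag{16}$$

### D.5 Combining the bounds

It remains to account for the nodes outside $\mathcal G$.

If $r_i>2^Jr$, then $r_i\ge c\Delta/\epsilon$. So $\alpha_i=\sigma_i/\sqrt{r_i}\le C\sigma_i\sqrt{\epsilon/\Delta}$.

If $r_i\le r/2$, then (6) gives $\tau_i\le2r_i\nu_i\le r\nu_i$. Also $\gamma/\rho\le r$, so $\tau_i\le r\beta_i$. Since $r\le C_1\epsilon/\gamma$, we obtain $\alpha_i=\tau_i\sqrt{r_i}\le C(\epsilon/\gamma)^{3/2}\beta_i$.

Together these give

$$\frac{\Delta\bar\alpha^2}{\epsilon^3}\le C\left[\frac\Delta{\epsilon^3}\Big(\frac1m\sum_{i\in\mathcal G}\alpha_i\Big)^2+\frac{\bar\sigma^2}{\epsilon^2}+\frac{\Delta\bar\beta^2}{\gamma^3}\right].$$

By (13)–(16), every term of $N_1+N_2$ is at most $CN$. ∎

## E The Proof of Theorem 4.1

**Lower bounds.** The instances of Appendix D bound the noise in operator norm, so they define valid one-point oracles. Take $\nu=\infty$ for (a). For (b), decrease $\tau$ if necessary so that (6) holds.

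**Upper bounds in (a) and (b).** The proof of Theorem 2.4 uses two-point samples only through unbiased batch estimates of differences, with squared deviation at most $a^2/b$ for batch size $b$. We build such estimates from one-point calls, using the integral representation of differences as in [3].

Let $u=x-x'$ and $\ell=\|u\|$. Enlarge every batch to size $b\ge\rho\sigma/\tau^2$, which changes costs by a constant factor.

If $\ell\ge\sigma/\tau$, subtract the means of $b$ independent gradient estimates at $x$ and at $x'$. The variance is at most $2\sigma^2/b\le2\tau^2\ell^2/b$.

If $\ell<\sigma/\tau$, draw $U_l$ independently and uniformly from $[(l-1)/b,l/b]$, and use

$$\frac1b\sum_{l=1}^b\widehat{\nabla^2f}(x'+U_lu)\,u.$$

This is unbiased for $\nabla f(x)-\nabla f(x')$. Its variance is at most $(\tau^2+\rho^2\ell^2/b^2)\ell^2/b\le2\tau^2\ell^2/b$.

For Hessian differences, independent calls at the endpoints have deviation at most $\sqrt2\tau$. With an oracle of order 3 we may also use $\widehat{\nabla^3f}(x'+Uu)[u]$, where $U$ is uniform on $[0,1]$. It is unbiased and has deviation at most $\ell\sqrt{\nu^2+\rho^2}$.

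So Appendix C applies with $\tau$ replaced by $\sqrt2\tau$. The third noise level is $\infty$ in (a) and $\max\{\sqrt{\nu^2+\rho^2},\tau^2/\sigma\}$ in (b). Both choices satisfy (6).

**Upper bound in (c).** Here we may take $\tau=L$ and assume $\gamma\le L$. We use the following guarantee for Neon2 [2], valid under the hypotheses of (c). Given $x$, it takes $O(L^2\gamma^{-2}\log^2(d/\delta))$ sample gradients. With probability at least $1-\delta$, it either correctly reports $\nabla^2f(x)\succeq-\gamma I$, or returns a unit vector $v$ with $v^\top\nabla^2f(x)v\le-\gamma/2$.

Remove $H_0$ and the Hessian tracker, put $s'=\epsilon/(2L)$, and replace steps 3–4 of Algorithm 1 as follows.

* If $\|g\|>\epsilon/2$, make the gradient move $x\leftarrow x-s'g/\|g\|$.
* Otherwise call Neon2. Make a curvature move if it returns a direction. If it does not, record $x$ as the candidate and end the epoch.

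A gradient move changes $f$ by at most

$$-s'\|g\|+s'\big(\epsilon/16+\|e_k\|\big)+Ls'^2/2\le-\epsilon s'/6+s'\|e_k\|.$$

The other two claims of Lemma C.1 follow from the Neon2 guarantee and the bound on $\|g-\nabla f(x)\|$.

For small $\epsilon$ we have $s'\le P$. Take

$$n_{\rm g}=\Big\lceil\frac P{s'}\Big\rceil,\qquad T=\Big\lceil240\Delta\Big(\frac1{\gamma s^2}+\frac1{\epsilon s'}\Big)\Big\rceil=O(\gamma^{-4}),\qquad\ell_j=2^j\min\{s,s'\}.$$

Let $J$ be the least index with $\ell_J>T\max\{s,s'\}$. Count a failure of Neon2 as an inaccurate call, and set $\delta=1/(60(T+K))$. Lemma C.2 then holds with $s'A$ in place of $sA$, and the success argument is unchanged.

The estimates $y_k$ cost $O(\epsilon^{-3})$ samples. Each level-zero update costs $\tilde O(1)$, since $\tau\ell_1\le\epsilon$. Each higher level costs $\tilde O(X)=\tilde O(\gamma^{-1}\epsilon^{-2})\le\tilde O(\gamma^{-5})$ in expectation. Finally, Neon2 is called at most $B+K+1$ times, which is $O(\gamma^{-3})$ in expectation, at cost $\tilde O(\gamma^{-2})$ each. The total is $O(\epsilon^{-3})+\tilde O(\gamma^{-5})$. ∎
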